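# The Number of Plays Needed to Solve a Quantum Zero-Sum Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast algorithms for quantum zero-sum games assume that the referee returns exact gradient matrices. A physical referee performs one measurement and announces one payoff. In this work, we determine, up to lower-order factors, how many such plays are needed to find an $\epsilon$-Nash equilibrium of an unknown game with $d$ qubits per player. The answer is
$$\frac{4^d\,\min\{2^d,1/\epsilon\}}{\epsilon^{2}} .$$
The lower bound holds up to a constant. The upper bound holds up to a factor $\epsilon^{-c}\,\mathrm{poly}(d)$, for any fixed $c>0$. This reduces the dimension dependence of stochastic gradient methods from $8^d$ to the optimal $4^d$. It also shows that large quantum games have accuracy exponent three, whereas classical games have exponent two. Our algorithm, the Nested Resolvent Extra-Gradient (NREG) method, uses low-rank factors and never estimates a full gradient in this regime. Finally, we show that quantum memory removes the extra power of $1/\epsilon$: with it, the number of plays is $4^d/\epsilon^2$ up to a factor $\mathcal O(d)$.

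## 1 Introduction

### 1.1 Motivation

In a quantum zero-sum game, Alice and Bob each send a $d$-qubit state to a referee, Roger, whose joint measurement decides how much Bob pays Alice. These games model proof systems with competing provers [JW09] and the adversarial training of quantum generative models [DK18].

Vasconcelos et al. [VVM+25] showed that $\mathcal O(d/\epsilon)$ rounds of gradient feedback suffice to find an $\epsilon$-Nash equilibrium. Each round, however, delivers about $4^d$ exact real numbers, while a play of the game may deliver a single random bit. When Roger is a device, the resource being spent is the number of times it is run. Performance under noisy measurement feedback is one of the open problems of [VVM+25], and the cost of handling entire density matrices is another.

### 1.2 Prior Work

Jain and Watrous [JW09] solved quantum zero-sum games in $\mathcal O(d/\epsilon^2)$ iterations of the Matrix Multiplicative Weights Update (MMWU), and [VVM+25] accelerated this by optimism. Su, Vlatakis-Gkaragkounis and Xiong [SVX25, SVX26] then studied last-iterate convergence and the tightness of the optimistic rate. For classical games, the deterministic gradient complexity is now known to be $\tilde\Theta(\epsilon^{-2/3})$ [KOS26, KS24]. All of these results assume exact feedback.

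With noisy payoffs, a classical $2^d\times2^d$ game takes $\tilde\Theta(2^d/\epsilon^2)$ plays [ACFS02]. Lotidis, Mertikopoulos, Bambos and Blanchet [LMBB23] studied the quantum problem and obtained a $T^{-1/4}$ rate from measured payoffs, that is, $2^{\mathcal O(d)}/\epsilon^4$ plays. A routine alternative feeds MMWU an unbiased one-entry estimate of the gradient and uses $\tilde{\mathcal O}(8^d/\epsilon^2)$ plays. The same $8^d$ appears in adversarial bandit PCA with dense losses [KN19], and it is necessary for single-copy tomography [CHL+23]. We know of no better dimension dependence for games. For a *single* player, $4^d$ is attainable in bandit eigenvector problems [LH21, HHK+21], but there the optimum is a pure state and nobody reacts to it. This leads to our question:

> **How many times must an unknown quantum zero-sum game be played before it can be solved?**

### 1.3 Our Contributions and Methodology

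Let $\mathsf T(d,\epsilon)$ be the least number of plays with which a learner can, in every game, output an $\epsilon$-Nash equilibrium with probability at least $2/3$.

**Theorem 1 (Main Result).** *Let $0<\epsilon<1$ and $\ell=d+\ln(3000/\epsilon)$. For every integer $1\le J\le\ell$, the NREG method of depth $J$ gives*
$$\mathsf T(d,\epsilon)\le \ell^{\mathcal O(J)}\,\epsilon^{-8/J}\cdot\frac{4^d\min\{2^d,1/\epsilon\}}{\epsilon^2}.$$
*For $J=\lceil\sqrt{\ln(1/\epsilon)/\ln\ell}\,\rceil$, the prefactor is $\ell^{\mathcal O(1)}\exp\big(\mathcal O(\sqrt{\ln(1/\epsilon)\ln\ell})\big)$.*

**Theorem 2 (Lower Bound).** *There are absolute constants $c,d_0>0$ such that, for $d\ge d_0$ and $\epsilon\le1/16$,*
$$\mathsf T(d,\epsilon)\ge c\,\frac{4^d\min\{2^d,1/\epsilon\}}{\epsilon^2}.$$

Thus, for $\epsilon\ge2^{-d}$, the complexity is essentially $4^d/\epsilon^3$, although the payoff observable has $16^d$ entries. Let $\mathsf T_{\rm mem}$ be the corresponding quantity for learners whose moves may be entangled with a quantum memory.

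**Theorem 3 (Quantum Memory).** *For $\epsilon\le1/200$,*
$$\Omega(4^d/\epsilon^2)\le\mathsf T_{\rm mem}(d,\epsilon)\le\mathcal O(d\,4^d/\epsilon^2).$$

**Methodology.** We store strategies through factors $XX^\dagger$, as in Burer and Monteiro [BM03]. Multiplying a gradient by a factor with $K$ columns, to constant relative error, takes about $4^dK$ plays. We can therefore afford about $1/\epsilon$ columns.

Gaussian sketches of MMWU iterates are well known [AK07, BBN13, CDST19]. They are redrawn in every iteration, because the opponent can adapt to an old sketch. In our model one new column costs about $4^d/\epsilon^2$ plays, so redrawing so often is too expensive. NREG instead solves the game recursively at geometrically decreasing accuracies, and draws its expensive sketches only a few times.

**Proof Insights.** The recursion is organized around the *resolvent* of the gradient, in the spirit of barrier potentials [BSS12] and proximal methods (a different multi-scale proximal scheme appears in [KOS26]). A coarse solver is asked for an approximate equilibrium that also keeps one prescribed resolvent small. This request dominates both a step of MMWU and a step toward the same request at a finer scale. At the coarsest scale, one extra-gradient step [Kor76] fulfills it. Errors in the resolvent enter only quadratically.

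To reuse a sketch, we show that about $\sqrt d/\epsilon$ columns approximate the relevant resolvent against *all* strategies at once. The proof linearizes the resolvent by giving the opponent many copies of its state, as in density matrix exponentiation [LMR14]. This device appears only in the analysis.

For the lower bound, Bob uses a swap test to punish Alice's largest eigenvalue. This forces her to find about $1/\epsilon$ weakly profitable directions, each of which costs $4^d/\epsilon^2$ plays.

**Future Work.** The recursion loses a polylogarithmic factor per level, and we have not removed this loss.

**Conjecture 1.** *The prefactor in Theorem 1 can be replaced by $\ell^{\mathcal O(1)}$.*

### 1.4 Paper Organization

Section 2 defines the model. Section 3 presents NREG, and Section 4 proves Theorem 1. Sections 5 and 6 prove Theorems 2 and 3. The proofs of four elementary lemmas are in the Appendix.

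## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\langle X,Y\rangle=\operatorname{Tr}X^\dagger Y$. The letter $C$ denotes absolute constants.

### 2.1 Quantum Zero-Sum Games with Single-Shot Feedback

Let $N=2^d$. Roger has a POVM $\{P_\omega\}$ on $\mathbb C^N\otimes\mathbb C^N$ and utilities $\mathcal U(\omega)\in[-1,1]$. The payoff observable $U=\sum_\omega\mathcal U(\omega)P_\omega$ satisfies $\|U\|\le1$. Alice maximizes, and Bob minimizes, $u(\alpha,\beta)=\operatorname{Tr}[U(\alpha\otimes\beta)]$ over density matrices. A pair is an *$\epsilon$-Nash equilibrium* if
$$\max_{\alpha'}u(\alpha',\beta)-\min_{\beta'}u(\alpha,\beta')\le\epsilon .$$

The learner knows only $d$ and $\epsilon$. In one *play*, it chooses $\alpha$ and $\beta$, Roger measures $\alpha\otimes\beta$, and the learner sees $\mathcal U(\omega)$. Choices may be adaptive and randomized. The output is a classical description of a pair of states. Since both players see the payoff, two players who share a random seed can run a learner without communicating.

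Our lower bounds remain valid if the learner sees $\omega$ and may entangle Alice's state with Bob's.

### 2.2 Symmetric Games

We use the symmetrization of Gale, Kuhn and Tucker [GKT50]. Let $n=2N+1$. For a state $\rho$ on $\mathbb C^n=\mathbb C^N\oplus\mathbb C^N\oplus\mathbb C$, denote its diagonal blocks by $\rho_A,\rho_B,\rho_0$. With $u_+(\alpha,\beta)=\operatorname{Tr}[(U+2I)(\alpha\otimes\beta)]$, define
$$3w(\rho,\sigma)=u_+(\rho_A,\sigma_B)-u_+(\sigma_A,\rho_B)+(\operatorname{Tr}\rho_B-\operatorname{Tr}\rho_A)\sigma_0-\rho_0(\operatorname{Tr}\sigma_B-\operatorname{Tr}\sigma_A).$$
Then $w(\rho,\sigma)=\operatorname{Tr}[W(\rho\otimes\sigma)]$ for a block-diagonal Hermitian $W$ with $\|W\|\le1$. The *gradient* $H(\sigma)=\operatorname{Tr}_2[W(I\otimes\sigma)]$ is linear in $\sigma$, and satisfies
$$\|H(\sigma)\|\le\|\sigma\|_1,\qquad \operatorname{Tr}[\sigma H(\sigma)]=0. \tag{1}$$

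**Lemma 1.** *One play yields an unbiased estimate of $w(\rho,\sigma)$ with values in $[-1,1]$. If a state $\sigma$ satisfies $H(\sigma)\preceq(\epsilon/500)I$, then $\sigma_A$ and $\sigma_B$, once normalized, form an $\epsilon$-Nash equilibrium.*

### 2.3 Analytic Tools

For $A\succ0$ we have the variational formula
$$\langle X,A^{-1}X\rangle=\max_V\ \{2\operatorname{Re}\langle X,V\rangle-\langle V,AV\rangle\}. \tag{2}$$
We also use the following standard facts.

* **(F1)** (Golden–Thompson) $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}e^Ae^B$ for Hermitian $A,B$.
* **(F2)** [Tro15, Theorem 4.1.1] For $D\times D$ matrices $B_i$ and independent standard complex Gaussians $\gamma_i$,
$$\mathbb E\Big\|\sum\gamma_iB_i\Big\|\le2\sqrt{\ln 2D}\,\max\Big\{\Big\|\sum B_iB_i^\dagger\Big\|,\Big\|\sum B_i^\dagger B_i\Big\|\Big\}^{1/2}.$$
* **(F3)** [Ver18] If $\Gamma_0$ is a $p\times q$ standard Gaussian matrix, then $\mathbb E\|A\Gamma_0\|\le C(\sqrt q\,\|A\|+\|A\|_F)$ and $\mathbb E\|\Gamma_0\|^4\le C(p+q)^2$. The second bound also holds for independent random signs.
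* **(F4)** (Log-Sobolev inequality [Gro75]) For $h\ge0$ on the uniform Boolean cube,
$$\mathbb E[h\ln h]-\mathbb E h\ln\mathbb Eh\le\tfrac12\sum_i\mathbb E\big(\sqrt{h(x)}-\sqrt{h(x^i)}\big)^2,$$
where $x^i$ is $x$ with coordinate $i$ flipped.

## 3 Algorithms for Single-Shot Feedback

### 3.1 Linear Algebra from Single Plays

Let $\nu_K=16n^2K$. In the next three lemmas, $\sigma$ is a known state and $H=H(\sigma)$.

**Lemma 2 (Products).** *Given $Y\in\mathbb C^{n\times K}$, one play yields a random matrix $\Xi$ with $\mathbb E\,\Xi=HY$ and $\mathbb E\,\Xi\Xi^\dagger\preceq(\nu_K/n)\|Y\|_F^2I$.*

**Lemma 3 (Resolvents).** *Given $X\in\mathbb C^{n\times K}$, $\mu>0$ and $\kappa\in(0,1)$, one can use $\mathcal O(\nu_K(1+1/\mu)^2\kappa^{-1}\ln(2/\kappa))$ plays to compute $\hat Y$ with the following property. If $H\preceq(\mu/2)I$ and $Y=(I-H/\mu)^{-1}X$, then $\mathbb E\|\hat Y-Y\|_F^2\le\kappa\|Y\|_F^2$.*

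A *seed of width $k<n$* is an $n\times k$ matrix $\Gamma$ of independent centered complex Gaussians of variance $1/k$. The seed of width $n$ is $\Gamma=I$. In both cases $\mathbb E\,\Gamma\Gamma^\dagger=I$.

**Lemma 4 (Exponentials).** *Let $s\ge0$, $\zeta\in(0,1)$ and $\rho=e^{sH}/n$, and let $\Gamma$ be a seed of width $k$. With $\mathcal O(\nu_k(1+s)^2/\zeta)$ plays one can compute $\hat G$ such that $\mathbb E\|\hat G-\sqrt\rho\,\Gamma\|_F^2\le\zeta\operatorname{Tr}\rho$. The expectation includes $\Gamma$.*

### 3.2 The Nested Resolvent Extra-Gradient (NREG) Method

Fix the depth $J$ and a sufficiently large absolute constant $C_1$. Set
$$r=3\ell^2,\qquad g=(3000/\epsilon)^{1/J},\qquad L=\lceil2rg\rceil,\qquad k=\min\big\{n,\lceil C_1L^{5/2}\epsilon^{-1}\sqrt{\ln n}\,\rceil\big\}.$$
Level $j\in\{0,\dots,J\}$ has scale and tolerance
$$\lambda_j=6g^{-j},\qquad \kappa_j=\tfrac13(8L)^{j-J}.$$
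In particular, $\lambda_J=\epsilon/500$ and $\kappa_J=1/3$. Since $L\le3rg$, $J\le\ell$ and $\ell\ge9$,
$$\ln(10n/\kappa_0^2)=\ln(90n)+2J\ln(8L)\le3\ell+2\ell\ln(72\ell^2)\le r. \tag{3}$$

Each procedure below takes a matrix $X$ with $n$ rows and returns a state. It first rescales $X$ so that $\|X\|_F=1$, replacing $X=0$ by any unit vector.

> **Algorithm 1: $\mathrm{NREG}_0(X)$**
>
> 1. Let $K$ be the number of columns of $X$. Average $\lceil\nu_K/\kappa_0\rceil$ independent estimates of $H(XX^\dagger)X$ from Lemma 2, obtaining $\bar\Xi$.
> 2. Set $Y=X+\bar\Xi/6$.
> 3. Return $YY^\dagger/\|Y\|_F^2$, or $XX^\dagger$ if $Y=0$.

> **Algorithm 2: $\mathrm{NREG}_{j+1}(X)$**
>
> Put $\lambda=\lambda_j$, $\kappa=\kappa_j$, $\Lambda=L\lambda_{j+1}$, $\theta=\lambda/\Lambda$ and $\pi_t=\kappa(1+2/L)^{-t}$.
>
> For $t=0,\dots,L-1$, with $S_t=\sum_{i=1}^tH(\sigma_i)$:
>
> 1. Compute an estimate $\hat Y_t$ of $Y_t=(I-S_t/\Lambda)^{-1}X$ by Lemma 3, with tolerance $\kappa$.
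> 2. Compute a sketch $\hat G_t$ of $\rho_t=e^{S_t/\lambda}/n$ by Lemma 4, with a fresh seed of width $k$ and $\zeta=(12L)^{-2}$.
> 3. Concatenate the columns into $X_t=[\sqrt\theta\,\hat Y_t,\ \sqrt{\pi_{t+1}}\,\hat G_t]$.
> 4. Set $\sigma_{t+1}=\mathrm{NREG}_j(X_t)$.
>
> Return $\bar\sigma_L$, where $\bar\sigma_t=\frac1t\sum_{i=1}^t\sigma_i$.

The matrix $S_t$ is never formed. Since $S_t=tH(\bar\sigma_t)$, steps 1 and 2 play against $\bar\sigma_t$, with $\mu=\Lambda/t$ and $s=t/\lambda$. For $t=0$ they are exact and need no plays.

The learner runs $\mathrm{NREG}_J$ on any unit vector and applies Lemma 1. For constant $J$, or for the choice of $J$ in Theorem 1, all stored factors together occupy $2^d\,\mathrm{poly}(d,1/\epsilon)$ numbers.

## 4 Convergence Analysis

For $H(\sigma)\prec\lambda I$, define
$$q_\lambda(\sigma;X)=\big\langle X,(I-H(\sigma)/\lambda)^{-1}X\big\rangle .$$
This quantity is nonnegative, quadratic in $X$, and additive over columns. An exact equilibrium of the symmetric game has $H(\sigma)\preceq0$, and hence $q_\lambda(\sigma;X)\le\|X\|_F^2$ for all $X$. NREG nearly achieves this for the one $X$ it is given.

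**Proposition 1.** *For every $0\le j\le J$ and every $X$, the run $\sigma=\mathrm{NREG}_j(X)$ has a success event $\mathcal E$, of probability at least $1-\kappa_j$, such that*
$$H(\sigma)\preceq\frac{\lambda_j}2I\ \text{ on }\mathcal E,\qquad\qquad \mathbb E\big[\mathbf 1_{\mathcal E}\,q_{\lambda_j}(\sigma;X)\big]\le(1+\kappa_j)\|X\|_F^2 .$$

### 4.1 One Sketch Against All Strategies

The state $\sigma_{t+1}$ depends on $\hat G_t$, so the sketch must be accurate uniformly in $\sigma$. We begin with linear tests. For an operator $R$ on $\mathbb C^n\otimes\mathbb C^D$, write $R[A]=\operatorname{Tr}_1[R(A\otimes I)]$. Note that $\|R[A]\|\le\|R\|\,\|A\|_1$.

**Lemma 5.** *Let $\rho$ be a state, $\Gamma$ a seed of width $k$, and $G=\sqrt\rho\,\Gamma$. If $\|R\|\le1$, then*
$$\mathbb E\,\big\|R[GG^\dagger-\rho]\big\|\le C\big(\sqrt{\ln2D}/k\big)^{1/2}.$$

*Proof.* Assume $k<n$, since otherwise $GG^\dagger=\rho$. Let $h=\sqrt{\ln 2D}$. The left side is at most $2$, so we may assume $h\le k$.

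Let $G'$ be an independent copy of $G$. The matrices $G_\pm=(G\pm G')/\sqrt2$ are again independent copies, and $GG^\dagger-G'G'^\dagger=G_+G_-^\dagger+G_-G_+^\dagger$. By Jensen's inequality, the left side is at most $2\,\mathbb E\|R[GG'^\dagger]\|$.

We split off the large eigenvalues, as in the analysis of Hutch++ [MMMW21]. Let $\Pi$ project onto the eigenvalues of $\rho$ exceeding $1/h$, so that $\operatorname{rank}\Pi\le h$. With $X=\Pi^\perp G'$,
$$GG'^\dagger=\Pi GG'^\dagger+\Pi^\perp GG'^\dagger\Pi+\Pi^\perp GX^\dagger .$$
The first two terms have rank at most $h$, and $\mathbb E\|GG'^\dagger\|_F^2=1/k$. Each therefore has expected trace norm at most $\sqrt{h/k}$.

For the third term, condition on $X$ and let $x_i$ be its columns. Let $(p_a,e_a)$ range over the eigenpairs of $\rho$ with $p_a\le1/h$. Then
$$R[\Pi^\perp GX^\dagger]=k^{-1/2}\sum_{a,i}\gamma_{ai}B_{ai},\qquad B_{ai}=\sqrt{p_a}\,(x_i^\dagger\otimes I)R(e_a\otimes I),$$
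with independent standard complex Gaussians $\gamma_{ai}$. The two variances satisfy
$$\sum B_{ai}B_{ai}^\dagger=\sum_i(x_i^\dagger\otimes I)R(\Pi^\perp\rho\otimes I)R^\dagger(x_i\otimes I)\preceq h^{-1}\|X\|_F^2\,I,$$
$$\sum B_{ai}^\dagger B_{ai}=\sum_ap_a(e_a^\dagger\otimes I)R^\dagger(XX^\dagger\otimes I)R(e_a\otimes I)\preceq\|X\|^2\,I .$$
Moreover $\mathbb E\|X\|_F\le1$, and (F3) gives $\mathbb E\|X\|\le C(h^{-1/2}+k^{-1/2})\le Ch^{-1/2}$. By (F2), the third term contributes at most $Ck^{-1/2}\cdot h\cdot h^{-1/2}=C\sqrt{h/k}$. ∎

Next we pass to resolvents. Let
$$f(x)=\frac1{1/2+|x-1/2|}.$$
Then $0<f\le2$, and $f(x)=1/(1-x)$ for $x\le1/2$.

**Lemma 6 (Uniform Sketching).** *With $\rho$ and $G$ as in Lemma 5, for every $\lambda>0$,*
$$\mathbb E\sup_\sigma\Big|\operatorname{Tr}\big[(GG^\dagger-\rho)f(H(\sigma)/\lambda)\big]\Big|\le C\left(\frac{(1+1/\lambda)\sqrt{\ln n}}k\right)^{2/5},$$
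*where the supremum is over all states.*

*Proof.* Put $A=GG^\dagger-\rho$, so that $\mathbb E\|A\|_1\le2$. Fix $t\in\mathbb R$ and a positive integer $m\ge t^2$. On registers $0,1,\dots,m$, each a copy of $\mathbb C^n$, let
$$R=\prod_{a=1}^m\Big(I+\frac{\mathrm it}mW_{0a}\Big),\qquad\text{so that}\qquad\|R\|\le(1+t^2/m^2)^{m/2}\le2 .$$
Each register $a\ge1$ occurs in exactly one factor. Hence, for every state $\sigma$,
$$\operatorname{Tr}\big[A\,(I+\mathrm itH(\sigma)/m)^m\big]=\operatorname{Tr}\big[R[A]\,\sigma^{\otimes m}\big].$$
The right side is at most $\|R[A]\|$ in absolute value, and this bound does not involve $\sigma$. Telescoping gives $\|(I+\mathrm itH(\sigma)/m)^m-e^{\mathrm itH(\sigma)}\|\le t^2/m$. Lemma 5 with $D=n^m$ now yields
$$\mathbb E\sup_\sigma\big|\operatorname{Tr}[Ae^{\mathrm itH(\sigma)}]\big|\le C\big(\sqrt{m\ln n}/k\big)^{1/2}+2t^2/m .$$
Let $x=(1+|t|)\sqrt{\ln n}/k$. If $x\le1$, the choice $m=\lceil(1+|t|)^2x^{-2/5}\rceil$ bounds the left side by $Cx^{2/5}$. If $x>1$, the same bound is trivial.

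Both $f$ and its weak derivative lie in $L^2(\mathbb R)$. Thus $f(x)=\int\varphi(t)e^{\mathrm itx}\,dt$ with $\int|\varphi(t)|^2(1+|t|)^2dt<\infty$. Since $(1+|t|)^{-6/5}$ is integrable, Cauchy–Schwarz gives $\int|\varphi(t)|(1+|t|)^{2/5}dt<\infty$. Apply the preceding bound at $t/\lambda$ and integrate against $|\varphi(t)|$. ∎

We apply this to Algorithm 2. Let $Z_t=\operatorname{Tr}\rho_t$ and
$$\Delta_t=\sup_\sigma\Big|\operatorname{Tr}\big[(\hat G_t\hat G_t^\dagger-\rho_t)f(H(\sigma)/\lambda)\big]\Big|.$$
Let $\mathbb E_t$ denote expectation given everything before iteration $t$, and let $G_t=\sqrt{\rho_t}\,\Gamma$ be the exact sketch. Lemma 4 and Cauchy–Schwarz give
$$\mathbb E_t\|\hat G_t\hat G_t^\dagger-G_tG_t^\dagger\|_1\le(\zeta+2\sqrt\zeta)Z_t\le Z_t/(4L).$$
If $k=n$, the exact sketch has no error. Otherwise, since $\lambda\ge\epsilon/500$ and $C_1$ is large, Lemma 6 applied to $\rho_t/Z_t$ bounds its expected error by $Z_t/(2L)$. Using $f\le2$, we obtain
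$$\mathbb E_t\,\Delta_t\le Z_t/L,\qquad\qquad\mathbb E_t\|\hat G_t\|_F^2\le(1+1/L)Z_t. \tag{4}$$

### 4.2 Analysis of the Extra-Gradient Step

We prove Proposition 1 by induction on $j$. By homogeneity, assume $\|X\|_F=1$.

For $j=0$, let $\mathcal E$ be the whole sample space. Write $H=H(\sigma)$ and $H_0=H(XX^\dagger)$. Then $H\preceq I\preceq(\lambda_0/2)I$, and $A=I-H/6\succeq I/2$. By (1), $\langle Y,AY\rangle=\|Y\|_F^2$. Also $X-AY=(HY-\bar\Xi)/6$. Therefore
$$\begin{aligned}q_6(\sigma;X)&=2\operatorname{Re}\langle X,Y\rangle-\langle Y,AY\rangle+\langle X-AY,A^{-1}(X-AY)\rangle\\&\le1-\|Y-X\|_F^2+\tfrac1{18}\|HY-\bar\Xi\|_F^2 .\end{aligned}$$
Viewing $X$ and $Y/\|Y\|_F$ as purifications shows that $\|\sigma-XX^\dagger\|_1\le2\|Y-X\|_F$. This also holds when $Y=0$. By (1),
$$\|HY-H_0X\|_F\le\|H(Y-X)\|_F+\|H-H_0\|\le3\|Y-X\|_F .$$
Consequently $\|HY-\bar\Xi\|_F^2\le18\|Y-X\|_F^2+2\|H_0X-\bar\Xi\|_F^2$, and so
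$$q_6(\sigma;X)\le1+\tfrac19\|H_0X-\bar\Xi\|_F^2 .$$
By Lemma 2, the expectation is at most $1+\kappa_0$.

### 4.3 Analysis of the Recursive Step

Assume Proposition 1 at level $j<J$, and use the notation of Algorithm 2. The choice of $L$ gives $\Lambda\ge2r\lambda$, so $\theta\le1/4$. Define the potential
$$\Phi_t=Q_t+\pi_tZ_t,\qquad Q_t=\langle X,(I-S_t/\Lambda)^{-1}X\rangle,\qquad\Phi_0=1+\kappa .$$
Let $\mathcal A_t$ be the event that the first $t$ recursive calls succeed and $S_i\preceq(\Lambda/2)I$ for all $i\le t$. Let $\mathcal B_{t+1}$ be the event that $\mathcal A_t$ holds and call $t+1$ succeeds. Thus $\mathcal A_{t+1}\subseteq\mathcal B_{t+1}\subseteq\mathcal A_t$.

Work on $\mathcal B_{t+1}$, and write $H=H(\sigma_{t+1})\preceq(\lambda/2)I$. Then $S_{t+1}\prec\Lambda I$, so $Q_{t+1}$ is defined and nonnegative.

**The resolvent term.** Let $A=I-S_t/\Lambda\succeq I/2$ and $E_t=\hat Y_t-Y_t$. For every $V$,
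$$\begin{aligned}2\operatorname{Re}\langle X,V\rangle-\langle V,AV\rangle&=Q_t-\langle V-Y_t,A(V-Y_t)\rangle\\&\le Q_t-\tfrac12\|V-Y_t\|_F^2\\&\le Q_t+\tfrac12\|E_t\|_F^2-\theta\|V-\hat Y_t\|_F^2 .\end{aligned}$$
Taking $V=0$ shows that
$$M_t:=Q_t+\tfrac12\|E_t\|_F^2-\theta\|\hat Y_t\|_F^2\ge0. \tag{5}$$
Now add $\langle V,HV\rangle/\Lambda=\theta\langle V,HV\rangle/\lambda$ to both sides, and maximize over $V$ using (2). This gives
$$Q_{t+1}\le M_t+\theta\,q_\lambda(\sigma_{t+1};\hat Y_t). \tag{6}$$

**The exponential term.** By (F1) and the inequality $e^x\le f(x)$ for $x\le1/2$,
$$Z_{t+1}\le\operatorname{Tr}[\rho_te^{H/\lambda}]\le\operatorname{Tr}[\rho_tf(H/\lambda)]\le\Delta_t+q_\lambda(\sigma_{t+1};\hat G_t). \tag{7}$$

**Combining the terms.** By (6), (7) and the definition of $X_t$, on $\mathcal B_{t+1}$ we have
$$\Phi_{t+1}\le M_t+\pi_{t+1}\Delta_t+q_\lambda(\sigma_{t+1};X_t).$$
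The first two terms are nonnegative on all of $\mathcal A_t$. To the third we apply the inductive hypothesis, conditionally on everything preceding the call. On $\mathcal A_t$, this gives
$$\mathbb E_t[\mathbf 1_{\mathcal B_{t+1}}\Phi_{t+1}]\le Q_t+\tfrac12\mathbb E_t\|E_t\|_F^2+\kappa\theta\,\mathbb E_t\|\hat Y_t\|_F^2+\pi_{t+1}\mathbb E_t\big[\Delta_t+(1+\kappa)\|\hat G_t\|_F^2\big].$$
Since $Q_t=\langle Y_t,AY_t\rangle\ge\|Y_t\|_F^2/2$, Lemma 3 gives $\frac12\mathbb E_t\|E_t\|_F^2\le\kappa Q_t$. Then (5) gives $\theta\,\mathbb E_t\|\hat Y_t\|_F^2\le2Q_t$. By (4), the last term is at most $(1+\kappa)(1+2/L)\pi_{t+1}Z_t=(1+\kappa)\pi_tZ_t$. The right side is therefore at most $(1+3\kappa)\Phi_t$. Iterating, for $1\le t\le L$,
$$\mathbb E[\mathbf 1_{\mathcal B_t}\Phi_t]\le(1+\kappa)(1+3\kappa)^L\le e^{4L\kappa}\le1+8L\kappa=1+\kappa_{j+1}\le\tfrac43. \tag{8}$$

**The failure probability.** By the inductive hypothesis, $\Pr(\mathcal A_{t-1}\setminus\mathcal B_t)\le\kappa$. On $\mathcal B_t\setminus\mathcal A_t$, the matrix $S_t$ has an eigenvalue above $\Lambda/2\ge r\lambda$, so $\Phi_t\ge\kappa e^{-2}e^r/n$. Markov's inequality, (8) and (3) give
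$$\Pr(\mathcal B_t\setminus\mathcal A_t)\le10ne^{-r}/\kappa\le\kappa .$$
Hence $\mathcal E=\mathcal A_L$ has probability at least $1-2L\kappa\ge1-\kappa_{j+1}$.

On $\mathcal E$, we have $H(\bar\sigma_L)=S_L/L\preceq(\lambda_{j+1}/2)I$ and $q_{\lambda_{j+1}}(\bar\sigma_L;X)=Q_L\le\Phi_L$. Together with (8), this proves Proposition 1. ∎

### 4.4 The Number of Plays

*Proof of Theorem 1.* By Proposition 1 at level $J$, the output satisfies $H(\sigma)\preceq(\epsilon/1000)I$ with probability at least $2/3$. Lemma 1 then gives an $\epsilon$-Nash equilibrium.

Each level of recursion adds $k$ columns. Since $J\le L$ and $\ln n\le L$, every factor has at most
$$K=1+Jk=\mathcal O\big(L^4\min\{2^d,1/\epsilon\}\big)$$
columns. Note that $1/\lambda_j\le L^j$ and $\ln(2/\kappa_j)\le L$.

The loop of $\mathrm{NREG}_{j+1}$ is executed $L^{J-j}$ times in total. Step 1 has $\mu\ge\lambda_{j+1}$, and step 2 has $s\le L/\lambda_j$. By Lemmas 3 and 4, these executions use
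$$\mathcal O\Big(L^{J-j}\,\nu_K\,L^{2j+2}\big[(8L)^{J-j}L+L^2\big]\Big)=\mathcal O\big(\nu_K8^JL^{2J+3}\big)$$
plays. The $L^J$ calls to $\mathrm{NREG}_0$ use $\mathcal O(\nu_K8^JL^{2J})$ plays. These counts hold whether or not the success events occur. Summing over the levels gives
$$\mathcal O\big(4^d\min\{2^d,1/\epsilon\}\cdot8^JL^{2J+8}\big).$$
Substituting $L\le9\ell^2(3000/\epsilon)^{1/J}$ completes the proof. ∎

## 5 A Matching Lower Bound

*Proof of Theorem 2.*

**The games.** Let $M=N/2$ and $k=\min\{M,\lfloor1/(16\epsilon)\rfloor\}$. Draw $B$ uniformly from $\{\pm M^{-1/2}\}^{M\times k}$. By (F3), there is a constant $C_0$ with $\Pr(\|B\|\le C_0)\ge5/6$. Put $c_0=1/(1+C_0^2)$. On a fixed subspace $\mathbb C^k\oplus\mathbb C^M\subseteq\mathbb C^N$, define
$$A_B=\begin{pmatrix}0&B^\top\\B&0\end{pmatrix},\qquad\alpha_B=\frac1{2k}\begin{pmatrix}I\\B\end{pmatrix}\begin{pmatrix}I&B^\top\end{pmatrix},$$
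and extend both by zero. The payoff observable is
$$U_B=4\epsilon\,\big(A_B\otimes I-c_0k\,\mathrm{SWAP}\big).$$
Since $\|B\|\le\|B\|_F=\sqrt k$, we have $\|U_B\|\le8\epsilon k\le1/2$. Roger measures $\{(I\pm U_B)/2\}$ and pays $\pm1$. A strategy $\alpha$ guarantees Alice
$$\min_\beta u(\alpha,\beta)=4\epsilon\big(\operatorname{Tr}[A_B\alpha]-c_0k\|\alpha\|\big).$$
The state $\alpha_B$ has $\operatorname{Tr}[A_B\alpha_B]=1$ and $\|\alpha_B\|=(1+\|B\|^2)/(2k)$. Hence the value of the game is at least $2\epsilon$ whenever $\|B\|\le C_0$. The output $\hat\alpha$ of a correct learner therefore satisfies
$$\operatorname{Tr}[A_B\hat\alpha]\ge\tfrac14+c_0k\|\hat\alpha\| \tag{9}$$
with probability at least $\frac23\cdot\frac56>\frac12$. Fix the learner's random seed so that this remains true. Let $y\in\{\pm1\}^T$ be the sequence of payoffs, with law $p_B$.

**Information needed.** For a fixed state $\alpha$, we have $\|\alpha\|\ge\|\alpha\|_F^2$, so the right side of (9) is at least $\sqrt{c_0k}\,\|\alpha\|_F$. The left side is a sum of independent signs whose squared coefficients total at most $2\|\alpha\|_F^2/M$. By Hoeffding's inequality, a state chosen independently of $B$ satisfies (9) with probability at most $e^{-c_0kM/4}$. Data processing for relative entropy then bounds the mutual information:
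$$I(B;y)\ge c_0kM/8-\ln2. \tag{10}$$

**Information obtained.** We bound mutual information through a log-Sobolev inequality, as in [ALPC19]. Let $B^{ij}$ be $B$ with entry $(i,j)$ flipped. Apply (F4) to $B\mapsto p_B(y)$ and sum over $y$. Since $\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2\le\mathrm{KL}(p\|p')$,
$$I(B;y)\le\tfrac12\sum_{i,j}\mathbb E_B\,\mathrm{KL}(p_B\|p_{B^{ij}}).$$
Fix a history, and let $\alpha$ be Alice's marginal state in the next play. Let $\alpha_{ij}$ be its entry in the position of $B_{ij}$. Flipping $B_{ij}$ changes the mean payoff by $16\epsilon|\operatorname{Re}\alpha_{ij}|/\sqrt M$. Since $\sum_{i,j}|\alpha_{ij}|^2\le1/2$, the squares of these changes sum to at most $128\epsilon^2/M$.

Two $\pm1$ variables with means in $[-\frac12,\frac12]$ have relative entropy at most $4/3$ times the squared difference of their means. The chain rule therefore gives $I(B;y)\le86\,T\epsilon^2/M$. Comparing with (10), we obtain $T=\Omega(kM^2/\epsilon^2)$ for $d\ge d_0$. Finally, $k\ge\min\{2^d,1/\epsilon\}/32$. ∎

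## 6 Learners with Quantum Memory

In this section the learner may keep a register entangled with its moves, and may apply any channel between plays. Roger still returns only a classical outcome.

*Proof of Theorem 3, upper bound.* Fix $\sigma$ and let $H=H(\sigma)$. Run the procedure of Lemma 1 with half of a maximally entangled state on $\mathbb C^n\otimes\mathbb C^n$ in place of $\rho$, selecting its block by measurement. Round the result to $\pm1$ without bias. This implements the POVM $\{(I\pm H)/2\}$. The sign and the retained half are then in the state
$$\tau=\frac{I+H^\top}{2n}\oplus\frac{I-H^\top}{2n},$$
of dimension $D=2n$, with $\|\tau\|\le1/n$. Prepare $m=D^2$ copies.

We use the tomography procedure of [PSTW25]. The random purification channel [TWZ25] maps $\tau^{\otimes m}$ to $m$ copies of one random purification $\psi\in\mathbb C^D\otimes\mathbb C^D$ of $\tau$. The covariant measurement on these copies returns a unit vector $v$ with density proportional to $|\langle v,\psi\rangle|^{2m}$, for which
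$$\mathbb E\,vv^\dagger=\frac{I+m\psi\psi^\dagger}{D^2+m}.$$
The marginal of $v$ thus has mean $(I/D+\tau)/2$. Let $\hat H^\top$ be $2n$ times the difference of the two diagonal blocks of this marginal. Then $\mathbb E\hat H=H$.

Regard vectors in $\mathbb C^D\otimes\mathbb C^D$ as $D\times D$ matrices. Then $\|\hat H\|\le2n\|v\|^2$ and $\|v\|\le\|\psi\|+\|\phi\|$, where $\phi$ is uniform on the unit sphere of $\psi^\perp$. Here $\|\psi\|^2=\|\tau\|\le1/n$.

Write $\phi=\Gamma_\perp/\|\Gamma_\perp\|_F$, where $\Gamma_\perp$ is the projection of a standard Gaussian matrix $\Gamma_0$ onto $\psi^\perp$. Its length and direction are independent. Jensen's inequality and (F3) give
$$\mathbb E\|\phi\|^4\le\mathbb E\|\Gamma_0\|^4/(D^2-1)^2=\mathcal O(D^{-2}).$$
Hence $\mathbb E\|\hat H\|^2=\mathcal O(1)$.

Given unbiased gradient estimates with bounded second moment in operator norm, entropic stochastic mirror descent reaches expected duality gap $\mathcal O(\sqrt{\ln n/t})$ in $t$ rounds [NJLS09, JNT11]. Apply it to the game $w$, whose duality gap at $(\rho,\sigma)$ is at least $\lambda_{\max}(H(\sigma))$. By Markov's inequality and Lemma 1, $\mathcal O(d/\epsilon^2)$ rounds suffice. Each uses $\mathcal O(4^d)$ plays. ∎

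*Proof of Theorem 3, lower bound.* Let $M=N-1$ and $\delta=100\epsilon\le1/2$. Draw $b$ uniformly from $\{\pm M^{-1/2}\}^M$, and view it as a vector orthogonal to $e_0$. Let $A_b=e_0b^\top+be_0^\top$. Roger measures $P_\pm=(I\pm\delta A_b)/2$ on Alice's register and pays $\pm1$.

An $\epsilon$-Nash equilibrium has $\operatorname{Tr}[A_b\hat\alpha]\ge0.99$. The vector $x_j=2\operatorname{Re}\hat\alpha_{j0}$ has length at most one, so its squared distance from $b$ is at most $0.02$. It therefore has the correct sign in at least $98\%$ of the coordinates. In expectation, the learner recovers more than $65\%$ of the signs. If $\mathrm{TV}_{b,j}$ is the total variation distance between its outputs on $b$ and on $b^j$, it follows that $\mathbb E_{b,j}\mathrm{TV}_{b,j}\ge0.3$.

We now use a hybrid argument with a convenient choice of Kraus operators, as in [FI08]. Fix $b$ and $j$, and order the basis with $e_j$ last. Take Cholesky factorizations $P_\pm=K_\pm^\top K_\pm$ for $b$ and $P'_\pm=K'^\top_\pm K'_\pm$ for $b^j$, with upper triangular factors.

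The matrices $P_\pm$ and $P'_\pm$ have the same leading block $P_0\succeq I/4$ and the same last diagonal entry. The rest of their last columns are $p$ and $-p$, where $p=\pm\delta b_je_0/2$. Thus $K_\pm$ and $K'_\pm$ differ only in the last column, by a vector of squared length $4p^\top P_0^{-1}p\le4\delta^2/M$.

Since $\sum K_\pm^\top K_\pm=\sum K'^\top_\pm K'_\pm=I$, the matrix $\sum K_\pm^\top K'_\pm$ agrees with $I$ outside the last column and also outside the last row. Hence
$$\sum_\pm K_\pm^\top K'_\pm=I-\gamma\,e_je_j^\top,\qquad\gamma=\tfrac12\sum_\pm\|K_\pm-K'_\pm\|_F^2\le4\delta^2/M .$$

Purify both runs, dilating Roger's measurement with these Kraus operators. Let $a_{t,j}^b$ be the $j$th diagonal entry of Alice's average state in play $t$ on input $b$. It does not depend on the dilation. The learner's operations preserve the overlap of the two purified runs, and play $t$ changes it by at most $\gamma\,(a^b_{t,j}a^{b^j}_{t,j})^{1/2}$. Therefore
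$$\mathrm{TV}_{b,j}^2\le\gamma\sum_{t\le T}\big(a^b_{t,j}+a^{b^j}_{t,j}\big).$$
Since $\sum_ja^b_{t,j}\le1$, averaging over $b$ and $j$ gives $0.09\le8\delta^2T/M^2$. ∎

## 7 Discussion

Up to the factors stated above, the number of plays for $\epsilon\ge2^{-d}$ is as follows.

| Setting | Plays |
|---|---|
| Classical game with $2^d$ actions [ACFS02] | $2^d/\epsilon^2$ |
| Quantum game, learner with quantum memory | $4^d/\epsilon^2$ |
| Quantum game, learner without quantum memory | $4^d/\epsilon^3$ |

Besides Conjecture 1, several questions remain.

1. **Uncoupled Learning.** NREG coordinates the players' exploration and ignores the payoffs lost along the way. Can two independent no-regret learners attain the same count?
2. **Estimating the Value.** Theorem 2 uses the fact that a strategy must be written down. Is the value of the game alone cheaper to estimate?
3. **Limited Memory.** Theorem 3 measures about $4^d$ registers jointly. How does the complexity interpolate when fewer can be stored?

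## References

[ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[AK07] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.

[ALPC19] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.

[BBN13] M. Baes, M. Bürgisser, A. Nemirovski. A randomized mirror-prox method for solving structured large-scale matrix saddle-point problems. *SIAM J. Optim.*, 2013.

[BM03] S. Burer, R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 2003.

[BSS12] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[CDST19] Y.armon, J. Duchi, A. Sidford, K. Tian. A rank-1 sketch for matrix multiplicative weights. *COLT*, 2019.

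[CHL+23] S. Chen, B. Huang, J. Li, A. Liu, M. Sellke. When does adaptivity help for quantum state learning? *FOCS*, 2023.

[DK18] P.-L. Dallaire-Demers, N. Killoran. Quantum generative adversarial networks. *Phys. Rev. A*, 2018.

[FI08] A. Fujiwara, H. Imai. A fibre bundle over manifolds of quantum channels and its application to quantum statistics. *J. Phys. A*, 2008.

[GKT50] D. Gale, H. Kuhn, A. Tucker. On symmetric games. *Contributions to the Theory of Games I*, 1950.

[Gro75] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.

[HHK+21] B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*, 2021.

[JNT11] A. Juditsky, A. Nemirovski, C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems*, 2011.

[JW09] R. Jain, J. Watrous. Parallel approximation of non-interactive zero-sum quantum games. *CCC*, 2009.

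[KN19] W. Kotłowski, G. Neu. Bandit principal component analysis. *COLT*, 2019.

[Kor76] G. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Mat. Metody*, 1976.

[KOS26] I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

[KS24] G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

[LH21] T. Lattimore, B. Hao. Bandit phase retrieval. *NeurIPS*, 2021.

[LMBB23] K. Lotidis, P. Mertikopoulos, N. Bambos, J. Blanchet. Payoff-based learning with matrix multiplicative weights in quantum games. *NeurIPS*, 2023. arXiv:2311.02423.

[LMR14] S. Lloyd, M. Mohseni, P. Rebentrost. Quantum principal component analysis. *Nature Physics*, 2014.

[MMMW21] R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: Optimal stochastic trace estimation. *SOSA*, 2021.

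[NJLS09] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

[Oja82] E. Oja. Simplified neuron model as a principal component analyzer. *J. Math. Biol.*, 1982.

[PSTW25] A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Mixed state tomography reduces to pure state tomography. Preprint, 2025.

[SVX25] Y. Su, E.-V. Vlatakis-Gkaragkounis, P. Xiong. Breaking $1/\varepsilon$ barrier in quantum zero-sum games: Generalizing metric subregularity for spectraplexes. arXiv:2509.21570.

[SVX26] Y. Su, E.-V. Vlatakis-Gkaragkounis, P. Xiong. Average- and last-iterate lower bounds for optimistic matrix mirror-prox in quantum zero-sum games. arXiv:2609.38835.

[Tro15] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[TWZ25] E. Tang, J. Wright, M. Zhandry. Conjugate queries can help. Preprint, 2025.

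[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[VVM+25] F. Vasconcelos, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos, G. Piliouras, M. I. Jordan. A quadratic speedup in finding Nash equilibria of quantum zero-sum games. *Quantum* 9, 1737, 2025. arXiv:2311.10859.

## Appendix: Proofs of Lemmas 1–4

**Proof of Lemma 1.** Sample a block of $\rho$ and a block of $\sigma$, with probabilities equal to their traces. If one is an $A$ block and the other a $B$ block, play the normalized blocks. Return $(\mathcal U(\omega)+2)/3$, negated when the $A$ block came from $\sigma$. In every other case, return the constant $0$ or $\pm1/3$ prescribed by $w$.

For the second claim, put $a=\operatorname{Tr}\sigma_A$, $b=\operatorname{Tr}\sigma_B$, $c=\sigma_0$ and $\gamma=3\epsilon/500$. The three blocks of the hypothesis say that
$$\max_\alpha u_+(\alpha,\sigma_B)\le c+\gamma,\qquad\min_\beta u_+(\sigma_A,\beta)\ge c-\gamma,\qquad a-b\le\gamma .$$
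Since $I\preceq U+2I\preceq3I$, we get $b\le c+\gamma$ and $3a\ge c-\gamma$. Then $1=a+b+c\le3c+3\gamma$, and it follows that $a,b\ge1/10$. The duality gap of $(\sigma_A/a,\sigma_B/b)$ is at most
$$\frac{c+\gamma}b-\frac{c-\gamma}a=\frac{c(a-b)}{ab}+\frac\gamma a+\frac\gamma b\le120\gamma\le\epsilon .\qquad∎$$

**Proof of Lemma 2.** Choose independently and uniformly a row $a\le n$, a column $i\le K$ and a phase $\chi\in\{\pm1,\pm\mathrm i\}$. Let $y$ be column $i$ of $Y$, with Euclidean length $|y|$, and return $0$ if $y=0$. Otherwise put $z=y/|y|+\chi e_a$.

Estimate $w(zz^\dagger/|z|^2,\sigma)$ by Lemma 1, and multiply by $|z|^2$ to obtain $\xi$. If $z=0$, take $\xi=0$. Then $|\xi|\le4$ and $\mathbb E[\xi\mid z]=z^\dagger Hz$. Since $\mathbb E\chi=\mathbb E\chi^2=0$, we have $\mathbb E[\chi\xi\mid a,i]=e_a^\dagger Hy/|y|$.

Return $\Xi=nK|y|\,\chi\xi\,e_ae_i^\top$. Averaging over $a$ and $i$ gives $\mathbb E\,\Xi=HY$ and $\mathbb E\,\Xi\Xi^\dagger\preceq16nK\|Y\|_F^2I$. ∎

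**Proof of Lemma 3.** Let $\nu=\nu_K$ and $\eta=\kappa\mu/(16\nu(1+\mu)^2)$. Starting from $V_0=0$, iterate
$$V_{i+1}=V_i+\eta(\mu X-\mu V_i+\Xi_i),$$
where $\Xi_i$ estimates $HV_i$ by Lemma 2. Since $\mu X=(\mu I-H)Y$,
$$V_{i+1}-Y=\big(I-\eta(\mu I-H)\big)(V_i-Y)+\eta(\Xi_i-HV_i).$$
The matrix multiplying $V_i-Y$ has norm at most $1-\eta\mu/2$, and the last term has conditional mean zero. Let $a_i=\mathbb E\|V_i-Y\|_F^2$. Using $2\eta^2\nu\le\eta\mu\kappa/8$,
$$a_{i+1}\le\Big(1-\frac{\eta\mu}2\Big)a_i+2\eta^2\nu\big(a_i+\|Y\|_F^2\big)\le\Big(1-\frac{\eta\mu}4\Big)a_i+\frac{\eta\mu\kappa}8\|Y\|_F^2 .$$
Hence $a_i\le(e^{-\eta\mu i/4}+\kappa/2)\|Y\|_F^2$. Stop at $i=\lceil4\ln(2/\kappa)/(\eta\mu)\rceil$. ∎

**Proof of Lemma 4.** We run Oja's iteration [Oja82] without normalization. Let $\nu=\nu_k$, $p=\lceil4\nu(1+s)^2/\zeta\rceil$ and $\eta=s/(2p)\le1/2$. Starting from $V_0=\Gamma/\sqrt n$, iterate $V_{i+1}=V_i+\eta\,\Xi_i$, where $\Xi_i$ estimates $HV_i$. Return $\hat G=V_p$.

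With $A=I+\eta H\succeq I/2$,
$$V_m=A^mV_0+\eta\sum_{i<m}A^{m-1-i}(\Xi_i-HV_i).$$
The summands are martingale differences. Put $z_i=\operatorname{Tr}A^{2i}/n$, so that $\mathbb E\|A^mV_0\|_F^2=z_m$. The matrix bound of Lemma 2 gives
$$\mathbb E\|V_m\|_F^2-z_m=\mathbb E\|V_m-A^mV_0\|_F^2\le\eta^2\nu\sum_{i<m}z_{m-1-i}\,\mathbb E\|V_i\|_F^2 .$$
Chebyshev's sum inequality, applied to the eigenvalues of $A$, gives $z_iz_{m-1-i}\le z_{m-1}\le4z_m$. By induction, $\mathbb E\|V_m\|_F^2\le(1+4\eta^2\nu)^mz_m$. Since $4\eta^2\nu p\le\zeta/4$ and $z_p\le\operatorname{Tr}\rho$,
$$\mathbb E\|V_p-A^pV_0\|_F^2\le(\zeta/2)\operatorname{Tr}\rho .$$
For $|x|\le1/2$, we have $(1-px^2)e^{px}\le(1+x)^p\le e^{px}$. Therefore
$$\mathbb E\|A^pV_0-\sqrt\rho\,\Gamma\|_F^2\le(p\eta^2)^2\operatorname{Tr}\rho\le(\zeta/2)\operatorname{Tr}\rho .$$
The first error has mean zero given $\Gamma$, so the two squared errors add. ∎
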